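# On the excess output entropy of multimode phase-insensitive Gaussian channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The constrained minimum output entropy problem asks which input of a given entropy minimizes the output entropy of a bosonic Gaussian channel. We determine, up to constant factors, by how much every input misses the minimum. Consider $n$ uses of a non-unitary phase-insensitive Gaussian channel of nonzero gain, and any input of finite nonzero entropy. We bound its excess output entropy above and below by multiples of one quantity: the relative entropy from the input to the set of $p$-th power means of displaced thermal states. The lower bound holds for all $p\ge1$. The upper bound holds once $p$ exceeds a threshold that depends only on the entropy per mode. The constants do not depend on $n$, and no energy constraint is needed. It follows that displaced thermal states are the only minimizers, that an input with excess $\delta$ has fidelity $e^{-O(\delta)}$ with one of them, and that the excesses for any two such channels are comparable.

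## I. Introduction

Converse proofs for bosonic communication problems often need a lower bound on the entropy leaving a channel in terms of the entropy entering it. For phase-insensitive bosonic Gaussian channels (BGCs), the extremal input was long expected to be thermal. Qi, Wilde and Guha [1] reduced the single-mode statement to an infinitesimal one and analyzed its critical points. They also showed that the gauge-contravariant case follows from the gauge-covariant case. The single-mode statement was proved in [3], and multimode versions have since been obtained [6]–[8].

These results give the value of the minimum. Here we estimate how far above it an arbitrary input lies.

Let $\omega$ be the $n$-mode product thermal state with $N$ photons per mode. Its entropy is $ng(N)$, where $g(N)=(N+1)\ln(N+1)-N\ln N$. Let $\omega_\alpha$ be its displacement by $\alpha\in\mathbb C^n$. For a state $\rho$ of finite entropy, write $D(\rho\|Y)=-S(\rho)-\operatorname{Tr}\rho\ln Y$. For $p\ge1$, define
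$$
\mathcal R_p(\rho)=\inf_\nu \mathcal R_p(\rho,\nu),\qquad 
\mathcal R_p(\rho,\nu)=D\Big(\rho\,\Big\|\,\Big(\int\omega_\alpha^{1/p}\,d\nu(\alpha)\Big)^{p}\Big),
\tag{1.1}
$$
where $\nu$ ranges over probability measures on $\mathbb C^n$. For $p=1$ this is the relative entropy to the mixtures of displaced thermal states. For $p>1$ the power mean loses trace as $\nu$ spreads out, so $\mathcal R_p$ also charges for using many different displacements.

**Theorem 1.** *Let $0<N<\infty$, and let $\mathcal N$ be a non-unitary single-mode gauge-covariant or gauge-contravariant BGC of nonzero gain. There are constants $\kappa>0$, depending only on $N$ and $\mathcal N$, and $C,p_0<\infty$, depending only on $N$, with the following property. For every $n$ and every $n$-mode state $\rho$ with $S(\rho)=ng(N)$, the excess*
$$\delta=S(\mathcal N^{\otimes n}(\rho))-S(\mathcal N^{\otimes n}(\omega))$$
*satisfies*
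$$
\delta\ \ge\ \frac{\kappa}{p}\,\mathcal R_p(\rho)\quad(p\ge1),\qquad\qquad
\delta\ \le\ C\,\mathcal R_p(\rho)\quad(p\ge p_0).
\tag{1.2}
$$
*The value $+\infty$ is allowed on both sides.*

The input may be entangled across the modes. The pure-loss channel and the quantum-limited amplifier are included.

**Corollary 1.** *Under the same hypotheses:*

1. *For $0<s<1$, $\ \sup_\alpha\operatorname{Tr}\rho^s\omega_\alpha^{1-s}\ge e^{-\delta/\kappa}$.*
2. *$\delta\ge\frac\kappa8\inf_\alpha\|\rho-\omega_\alpha\|_1^2$, and $\delta=0$ if and only if $\rho=\omega_\alpha$ for some $\alpha$.*
3. *The excess of $\rho$ for any other channel covered by Theorem 1 is at most $(Cp_0/\kappa)\,\delta$.*

Simpler quantities cannot replace $\mathcal R_p$. The excess is additive over tensor powers, so no bounded distance can control it from above. Section III shows that the relative entropy to a single displaced thermal state is too large to serve in the general form of the lower bound.

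Section II reviews earlier work and identifies the ideas we borrow. Section III restates the theorem and reduces it to three comparisons. Section IV computes the first and second variations of the entropy. Sections V and VI prove the lower and upper bounds for finite-energy inputs. Section VII treats infinite energy and gauge-contravariant channels, and Section VIII concludes.

## II. Background

Shannon's entropy power inequality implies that Gaussian inputs minimize the output entropy of an additive Gaussian noise channel at fixed input entropy. Its bosonic counterpart, the entropy photon-number inequality (EPnI), was conjectured by Guha, Erkmen and Shapiro [5].

The minimization without an entropy constraint was solved in [4]. With the constraint, De Palma, Trevisan and Giovannetti treated the single-mode pure-loss channel [2] and then all single-mode gauge-covariant channels [3]. De Palma [6] treated multimode entanglement-breaking channels. A 2026 manuscript by OpenAI [7] proves the EPnI for finite-energy inputs. This gives the multimode minimum for thermal attenuators, without a uniqueness statement. Beigi and Mehrabi [8] obtain the additive-noise case and a range of attenuators from qubit inequalities. Gao and Adesso [9] prove a related relative-entropy contraction inequality for general joint Gaussian reference states. As far as we know, none of these works bounds the excess in terms of a distance from the minimizers. Our proof yields $\delta\ge0$ along the way, but the contribution is (1.2).

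Our method builds on [7]. From that work we take the strategy of minimizing a penalized entropy functional and combining its second variation with its derivative under thermal relaxation. We also take the thermal-balance operators $\Gamma_j$, the scalar identity in Lemma 3, and the rules for combining weighted norm inequalities. A version of that interpolation argument with a strict remainder is used in [9]. The new ingredients are the functional (1.1), its monotonicity in Lemma 2, the comparisons in Propositions 1 and 2, and the upper bound in Proposition 3.

For the classical Gaussian logarithmic Sobolev inequality, Eldan, Lehec and Shenfeld [10] proposed measuring stability by proximity to Gaussian mixtures. Definition (1.1) follows that idea. Dimension-free $L^2$ stability of the same inequality was proved in [11], and Corollary 1(2) is a statement of that type.

## III. Set up and main results

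Let $a_1,\dots,a_n$ be the annihilation operators, $\hat n=\sum_ja_j^\dagger a_j$, and $E(\rho)=\operatorname{Tr}\rho\hat n$. Up to a phase rotation, the $n$-fold power $\Phi$ of a gauge-covariant BGC acts on characteristic functions by
$$
\chi_{\Phi\rho}(\xi)=\chi_\rho(\sqrt\tau\,\xi)\,e^{-y|\xi|^2/2},\qquad \tau>0,\quad y\ge|\tau-1| .
\tag{3.1}
$$
We assume throughout that $(\tau,y)\ne(1,0)$. Fix $N>0$ and put
$$\beta=\ln(1+1/N),\qquad A=(N+1)\beta,\qquad B=N\beta .$$
The output $\omega'=\Phi\omega$ is thermal with $N'=\tau N+(y+\tau-1)/2$ photons per mode. A prime marks a quantity defined with $N'$ in place of $N$. Put $c=\tau\beta'/\beta$.

Let $\Lambda(L,R)=(L-R)/\ln(L/R)$ be the logarithmic mean. Then $\Lambda(A,B)=1$, so $B<1<A$ and $AB<1$. Moreover,
$$
A_*:=\frac{A'}c=A+\frac{\beta(y-\tau+1)}{2\tau},\qquad
B_*:=\frac{B'}c=B+\frac{\beta(y+\tau-1)}{2\tau}.
\tag{3.2}
$$
Both increments are nonnegative and at least one is positive. Hence $1/c=\Lambda(A_*,B_*)>1$.

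For any state of finite entropy, define the deficit
$$
\delta_\Phi(\rho)=S(\Phi\rho)-ng(N')-c\,[S(\rho)-ng(N)] .
$$
It is invariant under displacements, and it equals $\delta$ when $S(\rho)=ng(N)$. Since $E(\Phi\rho)-nN'=\tau(E(\rho)-nN)$, finite-energy states satisfy
$$
\delta_\Phi(\rho)=c\,D(\rho\|\omega)-D(\Phi\rho\|\omega').
\tag{3.3}
$$
We prove Theorem 1 in a form that does not tie $N$ to the input.

**Theorem 2.** *There are $\kappa=\kappa(N,\tau,y)>0$, $C=C(N)$ and $p_0=p_0(N)$ such that (1.2) holds with $\delta=\delta_\Phi(\rho)$ for every $n$ and every $n$-mode state $\rho$ of finite entropy.*

Here $\mathcal R_p$ cannot be replaced by $\inf_\gamma D(\rho\|\omega_\gamma)$. For $\rho=\frac12(\omega_\alpha+\omega_{-\alpha})$ the deficit is at most $\ln2$, whereas that infimum is at least $\beta|\alpha|^2-\ln 2$.

*Proof of Corollary 1, given Theorem 1.* Let $p>1$ and $Y=\int\omega_\alpha^{1/p}d\nu$, and let $\rho=\sum_i\lambda_i|i\rangle\langle i|$. Two applications of Jensen's inequality give
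$$
\frac1p\mathcal R_p(\rho,\nu)\ge-\sum_i\lambda_i\ln\big(\lambda_i^{-1/p}\langle i|Y|i\rangle\big)\ge-\ln\operatorname{Tr}\rho^{1-1/p}Y\ge-\ln\sup_\alpha\operatorname{Tr}\rho^{1-1/p}\omega_\alpha^{1/p}.
\tag{3.4}
$$
This proves (1). For (2), take $s=\frac12$ and use $(\operatorname{Tr}\sqrt\rho\sqrt{\omega_\alpha})^2\le1-\frac14\|\rho-\omega_\alpha\|_1^2$. The set of all $\omega_\alpha$ is closed in trace norm, because $\omega_\alpha\to0$ weakly as $|\alpha|\to\infty$. For (3), combine the two bounds (1.2) at $p=p_0$. ∎

By Hölder's inequality, (3.4) also shows that $\mathcal R_p\ge0$.

The proof of Theorem 2 passes through one reference channel, heterodyne detection followed by coherent-state preparation:
$$
\mathcal M(\rho)=\int\langle z|\rho|z\rangle\,|z\rangle\langle z|\,\frac{d^{2n}z}{\pi^n}.
$$
It has $\tau=1$ and $y=2$. We mark its output quantities by double primes, so $N''=N+1$ and $c_{\mathcal M}=\beta''/\beta$. Put $\kappa_0=c_{\mathcal M}(A-1)/(1+A^2)$. For finite-energy states we shall prove
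$$
\delta_{\mathcal M}\ge\frac{\kappa_0}p\mathcal R_p\quad\text{and}\quad\delta_{\mathcal M}\ge\kappa_0\delta_\Phi,
\tag{3.5}
$$
$$
\delta_\Phi\ge\kappa_1\delta_{\mathcal M},
\tag{3.6}
$$
$$
\delta_{\mathcal M}\le2\mathcal R_p\qquad(p\ge p_1).
\tag{3.7}
$$
Here $\kappa_1>0$ is an explicit continuous function of $(N,\tau,y)$, and $p_1$ depends only on $N$. These inequalities give Theorem 2 at finite energy, with $\kappa=\kappa_0\kappa_1$ and $C=2/\kappa_0$.

**Until Section VII, states have finite energy unless stated otherwise.** We use joint convexity and data processing for $D$. We also use the standard fact [12] that the states of energy at most $E$ form a trace-norm compact set, on which $S$ is continuous and at most $ng(E/n)=o(E)$.

We say that $\rho_k\to\rho$ *in energy* if $\|\rho_k-\rho\|_1\to0$ and $E(\rho_k)\to E(\rho)$. In that case $(\hat n+1)^{1/2}\rho_k^{1/2}$ converges in Hilbert–Schmidt norm, since it converges weakly and the norms converge. Consequently $a_j\rho_k$ and $\rho_ka_j$ converge in trace norm, and the expectation of any quadratic form bounded by a multiple of $\hat n+1$ converges.

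## IV. Infinitesimal forms

### A. Weighted norms and the second variation

Let $\rho$ have eigenvalues $\lambda_i$. For a positive function $F(L,R)$ that is homogeneous of degree one, set
$$
\|X\|_F^2=\sum_{i,l}\frac{|X_{il}|^2}{F(\lambda_i,\lambda_l)},
$$
with matrix elements taken in an eigenbasis of $\rho$. At zero eigenvalues we use the limiting value of $F$, with $0/0=0$. Norms of $\Phi X$ are always taken at the state $\Phi\rho$, and likewise for other channels.

Write $\|X\|_u$ for the weight $uL+(1-u)R$, where $0\le u\le 1$. A numerical subscript $1$ is reserved for the trace norm. We also use the weights $\Lambda$ and $\Psi(L,R)=\Lambda(BL,AR)$. Direct integration gives
$$
\|X\|_\Lambda^2=\int_0^1\|X\|_u^2\,du,\qquad
\|X\|_\Psi^2=\int_0^1\frac{\|X\|_u^2}{\beta(N+u)}\,du .
\tag{4.1}
$$
The density $1/(\beta(N+u))$ integrates to one and lies between $1/A$ and $1/B$. Optimizing entry by entry gives
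$$
\|X\|_u^2=\sup_{Y\text{ bounded}}\big\{2\operatorname{Re}\operatorname{Tr}Y^\dagger X-u\operatorname{Tr}\rho YY^\dagger-(1-u)\operatorname{Tr}\rho Y^\dagger Y\big\}.
\tag{4.2}
$$
Thus $\|X\|_u$ is lower semicontinuous in $(X,\rho)$ for the trace norm. By Fatou's lemma, so are the norms in (4.1). Formula (4.2) also gives
$$
\|\Phi X\|_u\le\|X\|_u,\qquad \|\mathcal MX\|_{\tilde u}\le\|X\|_u\qquad(u,\tilde u\in[0,1]).
\tag{4.3}
$$
The first inequality follows from the Kadison–Schwarz inequality for $\Phi^*$. For the second, $\mathcal M^*$ factors through a commutative algebra. Hence both $\mathcal M^*(Y)\mathcal M^*(Y)^\dagger$ and $\mathcal M^*(Y)^\dagger\mathcal M^*(Y)$ are bounded by each of $\mathcal M^*(YY^\dagger)$ and $\mathcal M^*(Y^\dagger Y)$.

Let $X$ be Hermitian and traceless, with $\pm X\le K\rho$ for some number $K$. Then
$$
2S(\rho)-S(\rho+rX)-S(\rho-rX)=r^2\|X\|_\Lambda^2+O(r^3).
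\tag{4.4}
$$
Indeed, the left side is $\sum_\pm D(\rho\pm rX\|\rho)$. In finite dimensions, the Hessian of $-S$ at $\rho+rX$ is $\|X\|^2_\Lambda$ taken at that point. By (4.2), this lies between $(1+K|r|)^{-1}$ and $(1-K|r|)^{-1}$ times its value at $\rho$. The resulting bounds pass to infinite dimensions by compressing to finitely many eigenvectors of $\rho$, since relative entropy converges under such compressions [13]. Energy is affine, so (4.4) is also the second difference of $D(\cdot\|\omega)$. The formula applies equally to $\Phi X$ at $\Phi\rho$.

Let $\mathcal X(\rho)$ be the space of traceless finite matrices in the eigenvectors of $\rho$ that have nonzero eigenvalue. Its Hermitian elements satisfy (4.4). For a symmetric weight, the squared norm of an operator is the sum of those of its Hermitian and anti-Hermitian parts. Inequalities between such squared norms therefore extend from Hermitian elements to all of $\mathcal X(\rho)$.

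### B. Entropy production

Let $P_t$ be the thermal attenuator with $\tau=e^{-t}$ and $y=(1-e^{-t})(2N+1)$. It fixes $\omega$. Write $\rho_t=P_t\rho$, and define
$$
\Gamma_j(\rho)=(N+1)a_j\rho-N\rho a_j,\qquad I(\rho)=\beta\sum_j\|\Gamma_j(\rho)\|_\Psi^2 .
$$
The operator $\Gamma_j(\rho)$ is trace class, with trace $\operatorname{Tr}\rho a_j$. Its characteristic function is $-\chi_\omega\,\partial_{\bar\xi_j}(\chi_\rho/\chi_\omega)$. By (3.1), $(\chi_{\Phi\rho}/\chi_{\omega'})(\xi)=(\chi_\rho/\chi_\omega)(\sqrt\tau\xi)$. Hence
$$
\Phi P_t=P_t'\Phi,\qquad\Gamma_j'(\Phi\rho)=\sqrt\tau\,\Phi\Gamma_j(\rho),\qquad I'(\Phi\rho)=c\beta\sum_j\|\Phi\Gamma_j(\rho)\|_{\Psi'}^2 .
\tag{4.5}
$$

**Lemma 1.** *For every finite-energy state,*
$$\lim_{t\downarrow0}\frac{D(\rho\|\omega)-D(\rho_t\|\omega)}t=I(\rho)\in[0,\infty],$$
*and $I(\rho)=0$ only if $\rho=\omega$. If $y>|\tau-1|$, then $I'(\Phi\rho)<\infty$.*

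*Proof.* For a Hermitian finite matrix $K$ in the Fock basis, the master equation for $P_t$ reads
$$
\operatorname{Tr}(\rho_t-\rho)K=-\int_0^t\operatorname{Re}\sum_j\operatorname{Tr}[a_j,K]^\dagger\Gamma_j(\rho_r)\,dr .
\tag{4.6}
$$
By truncation, (4.6) holds for all Hermitian $K$ such that $(\hat n+1)^{1/2}K$ is Hilbert–Schmidt.

For $\eta>0$, let $\phi_\eta(x)=\int_0^x\ln(1+x'/\eta)\,dx'$. Klein's inequality gives
$$\operatorname{Tr}\phi_\eta(\rho_t)-\operatorname{Tr}\phi_\eta(\rho_r)\ge\operatorname{Tr}(\rho_t-\rho_r)\ln(1+\rho_r/\eta)$$
for all $t,r$. By (4.6), the right side is continuously differentiable in $t$, with uniformly bounded derivative. Exchanging $t$ and $r$ shows that $\operatorname{Tr}\phi_\eta(\rho_t)$ is Lipschitz. Wherever it is differentiable, the two sides have the same derivative at $t=r$. Also $\frac d{dt}E(\rho_t)=nN-E(\rho_t)$. In an eigenbasis of $\rho_t$ we obtain, for almost every $t$,
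$$
-\frac d{dt}\big[\operatorname{Tr}\phi_\eta(\rho_t)+\beta E(\rho_t)\big]
=\sum_{j,i,l}|(a_j)_{il}|^2\big((N+1)\lambda_l-N\lambda_i\big)\Big(\beta+\ln\frac{\lambda_l+\eta}{\lambda_i+\eta}\Big).
$$
Each term lies between its values at $\eta=\infty$ and $\eta=0$. The former are absolutely summable, with a bound depending only on $N$, $n$ and the energy. The latter are nonnegative and sum to $I(\rho_t)$. Moreover, $\operatorname{Tr}\phi_\eta(\rho)+\ln\eta+1\to-S(\rho)$ as $\eta\downarrow0$. Dominated convergence, or Fatou's lemma when the limit is infinite, now yields
$$
D(\rho\|\omega)-D(\rho_t\|\omega)=\int_0^tI(\rho_r)\,dr .
$$
Applying (4.3) and (4.5) to $P_r$ gives $I(\rho_r)\le I(\rho)$. Lower semicontinuity then gives $I(\rho_r)\to I(\rho)$ as $r\downarrow0$, which proves the first claim. If $I(\rho)=0$, then $D(\rho\|\omega)=\lim_{t\to\infty}D(\rho_t\|\omega)=0$.

Finally, suppose $\varepsilon=(y-|\tau-1|)/2>0$. Then $\varrho=\Phi\rho$ is an average $\mathbb E\,\varrho_\xi$ of Gaussian displacements of one state, with $\mathbb E|\xi_j|^2=\varepsilon$. Integration by parts gives $[a_j,\varrho]=-\varepsilon^{-1}\mathbb E\,\xi_j\varrho_\xi$. By (4.2) and Cauchy–Schwarz, $\|[a_j,\varrho]\|_u^2\le1/\varepsilon$. Now
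$$\Gamma_j'(\varrho)=\big(u\varrho a_j+(1-u)a_j\varrho\big)+(N'+u)[a_j,\varrho],$$
and the first term has squared $u$-norm at most $E(\varrho)+1$. Hence $I'(\varrho)<\infty$. ∎

Call $\rho$ *centered* if $\operatorname{Tr}\rho a_j=0$ for all $j$. We shall use the following approximation three times.

**Truncation.** Suppose $\rho$ is centered and $I(\rho)<\infty$. Then $\Gamma_j(\rho)$ is traceless. It is also supported on the support of $\rho$, because $\Psi$ vanishes on the axes. Compress it to the first $k$ eigenvectors of $\rho$, and subtract the resulting trace from the first diagonal entry. This gives elements of $\mathcal X(\rho)$ that converge to $\Gamma_j(\rho)$ in trace norm, and in every weighted norm in which $\Gamma_j(\rho)$ is finite. By lower semicontinuity on the output side, the estimates proved below on $\mathcal X(\rho)$ therefore hold for $X=\Gamma_j(\rho)$.

## V. Proof of the lower bound

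### A. Properties of the remainder

Let $Z=\operatorname{Tr}\omega^{1/p}$ and $\sigma=\omega^{1/p}/Z$. This is the thermal state of inverse temperature $\beta/p$. Put
$$\sigma_\nu=\int\sigma_\alpha\,d\nu,\qquad U(\rho,\nu)=\operatorname{Tr}\rho(\ln\sigma_\nu-\ln\sigma).$$
Then
$$
\mathcal R_p(\rho,\nu)=pD(\rho\|\sigma_\nu)+(p-1)S(\rho)-p\ln Z=D(\rho\|\omega)-p\,U(\rho,\nu).
\tag{5.1}
$$
The first equality needs only finite entropy. A Gaussian integral gives
$$
\operatorname{Tr}\omega_\gamma^{1/p}\omega^{1-1/p}=e^{-\zeta|\gamma|^2},\qquad
\zeta=\frac{(1-e^{-\beta/p})(1-e^{-\beta+\beta/p})}{1-e^{-\beta}}\ge0 .
\tag{5.2}
$$

**Lemma 2.**

(a) *Suppose $\rho_k\to\rho$ in trace norm, $S(\rho_k)\to S(\rho)<\infty$, and $\nu_k\to\nu$ vaguely. Then $\mathcal R_p(\rho)\le\mathcal R_p(\rho,\nu)\le\liminf_k\mathcal R_p(\rho_k,\nu_k)$. Here finite energy is not required, and $\nu$ may have mass less than one.*

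(b) *The infimum defining $\mathcal R_p(\rho)$ may be restricted to finitely supported $\nu$.*

(c) *On the states of energy at most $E$, $\mathcal R_p$ is upper semicontinuous, and its supremum is $o(E)$ as $E\to\infty$.*

(d) *For every $\nu$ and $t\geq0$ there is a probability measure $\nu_t$, obtained by reweighting $\nu$ and rescaling its support, such that*
$$U(\rho_t,\nu)\le U(\rho,\nu_t)+\ln\int e^{-\zeta(1-e^{-t})|\alpha|^2}d\nu(\alpha).$$

*Proof.* (a) For each vector $\psi$, the function $\alpha\mapsto\sigma_\alpha\psi$ is continuous and vanishes at infinity. So $\sigma_{\nu_k}\to\sigma_\nu$ strongly, and for $\eta>0$,
$$-\operatorname{Tr}\rho_k\ln\sigma_{\nu_k}\ge-\operatorname{Tr}\rho_k\ln(\sigma_{\nu_k}+\eta)\longrightarrow-\operatorname{Tr}\rho\ln(\sigma_\nu+\eta).$$
Let $\eta\downarrow0$. If $\nu=0$, the limit is infinite. Otherwise, normalizing $\nu$ can only decrease $\mathcal R_p(\rho,\nu)$.

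(b) If $\sigma_\nu\ge\varepsilon\vartheta$ for a thermal state $\vartheta$, operator monotonicity gives the form inequality
$$
0\le\ln(\sigma_\nu+\eta)-\ln\sigma_\nu\le\ln\big(1+\eta(\varepsilon\vartheta)^{-1}\big).
\tag{5.3}
$$
Mix $\nu$ with weight $\varepsilon$ of the point mass at $0$. This raises $\mathcal R_p(\rho,\nu)$ by at most $-p\ln(1-\varepsilon)$. Now approximate the original $\nu$ weakly by finitely supported measures. For fixed $\eta$, the regularized logarithms converge as in (a). By (5.3) with $\vartheta=\sigma$, the error from regularizing tends to zero with $\eta$, uniformly along the approximation.

(c) Let $\vartheta$ have inverse temperature $\varepsilon<\min\{1,\beta/p\}$. It is a Gaussian mixture of the $\sigma_\alpha$, so $(1-\varepsilon)\sigma_\nu+\varepsilon\vartheta$ is an allowed mixture. Minus its logarithm is at most $\varepsilon\hat n+K_\varepsilon$ for a constant $K_\varepsilon$. This gives the growth bound.

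For this mixture, the right side of (5.3) is at most $\varepsilon\hat n+\eta K_\varepsilon$, after enlarging $K_\varepsilon$. If $\rho_k\to\rho$ with energies at most $E$, it follows that
$$\limsup_k\mathcal R_p(\rho_k)\le\mathcal R_p(\rho,\nu)+p\big[-\ln(1-\varepsilon)+\varepsilon E+\eta K_\varepsilon\big].$$
Let $\eta\downarrow0$, then $\varepsilon\downarrow0$, and minimize over $\nu$.

(d) Realize $P_t$ by a beam splitter whose second input is $\omega$. Add and subtract $\ln\sigma$ on the second output, and pull back through the beam splitter, which leaves $\sigma\otimes\sigma$ invariant. This gives
$$
-U(\rho_t,\nu)=D(\rho\otimes\omega\|\Sigma)-D(\rho\|\sigma)-D(\omega\|\sigma),\qquad
\Sigma=\int\sigma_{e^{-t/2}\alpha}\otimes\sigma_{\sqrt{1-e^{-t}}\,\alpha}\,d\nu .
$$
Measure the second factor in the Fock basis. Let $\Sigma(k)$, $\omega(k)$ and $\sigma(k)$ denote the corresponding diagonal blocks and entries. Data processing and convexity give
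$$
D(\rho\otimes\omega\|\Sigma)-D(\omega\|\sigma)\ge\sum_k\omega(k)\,D\Big(\rho\Big\|\frac{\Sigma(k)}{\sigma(k)}\Big)\ge D\Big(\rho\Big\|\sum_k\frac{\omega(k)}{\sigma(k)}\Sigma(k)\Big).
$$
By (5.2), the last operator equals $\int e^{-\zeta(1-e^{-t})|\alpha|^2}\sigma_{e^{-t/2}\alpha}\,d\nu$. Normalizing it defines $\nu_t$ and proves the claim. ∎

### B. The reference channel

**Proposition 1.** *Let $p\ge1$. Let $G$ be a real functional on finite-energy states with the following properties:*

1. *$G$ is invariant under displacements, and $G(\omega)\le0$.*
2. *$G-(p-1)S$ is convex.*
3. *$G(\rho)-G(\rho_t)\le D(\rho\|\omega)-D(\rho_t\|\omega)$ for all $\rho$ and $t$.*
4. *On states of energy at most $E$, $G$ is upper semicontinuous and at most $o(E)$.*

*Then $\delta_{\mathcal M}\ge(\kappa_0/p)\,G$.*

*Proof.* Put $k=(A-1)/(p(1+A^2))$, so that $c_{\mathcal M}k=\kappa_0/p$. If the claim fails, then for some $\varepsilon>0$ the functional
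$$\mathcal E=\delta_{\mathcal M}/c_{\mathcal M}-kG+\varepsilon D(\cdot\|\omega)$$
takes a negative value. It is lower semicontinuous on energy-bounded sets and at least $\varepsilon\beta E-o(E)$. So it attains a negative minimum at some $\rho$. Only the last term changes under displacements, so $\rho$ is centered.

Write $\Gamma_j=\Gamma_j(\rho)$ and
$$Y=\sum_j\|\mathcal M\Gamma_j\|_{\Psi''}^2,\qquad Q=\sum_j\|\Gamma_j\|_\Lambda^2 .$$
We have $\mathcal E(\rho_t)\ge\mathcal E(\rho)$. Property 3, (3.3), (4.5) and Lemma 1 therefore give
$$
(1+\varepsilon-k)\sum_j\|\Gamma_j\|_\Psi^2\le Y<\infty .
\tag{5.4}
$$
Second differences of $\mathcal E$ at $\rho$ are nonnegative. Property 2 and (4.4) give
$$\|\mathcal MX\|_\Lambda^2\le c_{\mathcal M}\big(1+\varepsilon+k(p-1)\big)\|X\|_\Lambda^2\qquad(X\in\mathcal X(\rho)).$$
By truncation this holds for $X=\Gamma_j$. Since $\Psi''\ge B''\Lambda$ and $c_{\mathcal M}/B''=1/A$, we get
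$$Y\le\big(1+\varepsilon+k(p-1)\big)Q/A.$$
Also, (4.3) gives $\sum_j\|\Gamma_j\|_u^2\ge Y$ for every $u$. Splitting the density in (4.1) into $1/A$ and a nonnegative remainder, we find
$$\sum_j\|\Gamma_j\|_\Psi^2\ge\frac QA+\Big(1-\frac1A\Big)Y .$$
If $Y>0$, these inequalities and (5.4) imply
$$(1+\varepsilon-k)\Big[\frac1{1+\varepsilon+k(p-1)}+1-\frac1A\Big]\le1 .$$
The left side increases with $\varepsilon$, so the inequality also holds at $\varepsilon=0$. Rearranging it and using $k(p-1)\le A-1$ gives
$$A-1\le k\big[p+2A-2+k(p-1)(A-1)\big]\le k(p+A^2-1)<A-1,$$
which is impossible. So $Y=0$, and (5.4) with Lemma 1 gives $\rho=\omega$. But $\mathcal E(\omega)\ge0$, a contradiction. ∎

The functional $G=\mathcal R_p$ satisfies the hypotheses. Property 1 is immediate. Property 2 follows from (5.1) and joint convexity, and properties 3 and 4 follow from Lemma 2(d) and (c).

So does $G=\delta_\Phi/c$, with $p=1/c$. In this case $G-(p-1)S$ equals $[S(\Phi\rho)-S(\rho)]/c$ up to a constant. This is convex, by data processing for the Holevo quantity. Property 3 follows from (3.3), (4.5) and data processing, and properties 1 and 4 are immediate. This proves (3.5).

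### C. An arbitrary channel

The next lemma is from [7, Section 3]. We include a short proof. For nonnegative arguments, not all zero, define
$$
W(s_1,s_2,e)=\frac{s_1s_2+e(s_1+s_2)}{s_1+s_2+4e}=\min_\theta\big[\theta^2s_1+(1-\theta)^2s_2+(1-2\theta)^2e\big].
\tag{5.5}
$$
The minimum is attained at $\theta=(s_2+2e)/(s_1+s_2+4e)$. For positive arguments there is also the dual formula
$$
\frac{|z|^2}{W(s_1,s_2,e)}=\min_{z'\in\mathbb C}\Big[\frac{|z+z'|^2}{s_1}+\frac{|z-z'|^2}{s_2}+\frac{|z'|^2}e\Big].
\tag{5.6}
$$
On the curve $\Lambda(L,R)=1$, write $L/R=e^{2x}$ and
$$h=\frac{L+R}2=x\coth x\ge1,\qquad J=LR=\Big(\frac x{\sinh x}\Big)^2\le1 .$$
We regard $h$ as a function of $J$.

**Lemma 3** ([7])**.** *There are $\mu_\infty\ge0$ and a positive measure $\mu$ on $[0,\infty)$ such that*
$$-\frac{dh}{dJ}=\mu_\infty+\int\frac{d\mu(r)}{J+r}.$$
*Define an increasing function $\mathsf e$, homogeneous of degree one, by*
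$$
\frac1{2\,\mathsf e(H_1,H_2,m)}=\frac{\mu_\infty}m+\int d\mu(r)\int_0^1\frac{du}{uH_1+(1-u)H_2+rm}.
\tag{5.7}
$$
*Then, for every $N>0$ and with $\Lambda=\Lambda(L,R)$,*
$$
\Psi(L,R)=W\big(L+A\Lambda,\ R+B\Lambda,\ \mathsf e(LR/\Lambda,\,AB\Lambda,\,\Lambda)\big).
\tag{5.8}
$$

*Proof.* With $z=x^2$,
$$h=1+2\sum_{k\ge1}\frac z{z+\pi^2k^2},\qquad w:=-\ln J=2\sum_{k\ge1}\ln\Big(1+\frac z{\pi^2k^2}\Big).$$
On the half-plane $\operatorname{Re}z>-\pi^2$ we have $\operatorname{Re}(dw/dz)>0$, so $w$ is injective there. On the boundary line $|\operatorname{Im}w|\ge\pi$, and $|\operatorname{Re}w|\to\infty$ as $z\to-\pi^2$ or $z\to\infty$. The image therefore meets the strip $|\operatorname{Im}w|<\pi$ in a nonempty set that is both open and closed in the strip. Hence it contains the strip.

The imaginary parts of $z$, $w$ and $h$ have the same sign. So $-h(J)$ extends holomorphically to $\mathbb C\setminus(-\infty,0]$ and preserves the upper half-plane. Its Nevanlinna representation shows that $\psi(J)=(h(J)-1)/(1-J)$ is a Stieltjes function, that is, a function of the form claimed for $-dh/dJ$. For every nonzero Stieltjes function $\psi$, the function $1/(J\psi)$ is again Stieltjes [14, Chapter 7]. Differentiating in $x$ gives
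$$-\frac{dh}{dJ}=\frac1{2J}+\frac1{2J\psi(J)},$$
which proves the first claim.

For (5.8), normalize $\Lambda(L,R)=1$. By continuity we may assume $LR\ne AB$. Then
$$\Psi=\frac{BL-AR}{(L-R)-(A-B)},\qquad e_0:=\mathsf e(LR,AB,1)=\frac{AB-LR}{L+R-A-B}.$$
The second formula says that $(L+e_0)(R+e_0)=(A+e_0)(B+e_0)$. Adding $e_0$ to each of $L,R,A,B$ adds $e_0$ to the quotient in the first formula. For four numbers with $LR=AB$, that quotient equals $(L+A)(R+B)/(L+A+R+B)$. Hence
$$\Psi+e_0=\frac{(L+A+2e_0)(R+B+2e_0)}{L+A+R+B+4e_0},$$
which is (5.8). ∎

We need a margin in this identity that survives as $L/R\to0$ or $\infty$. It must persist when one increment in (3.2) vanishes, as happens for quantum-limited channels. Put
$$m_*=1/c,\qquad H_*=A'B'/c=1/\Lambda(1/A_*,1/B_*).$$
By (3.2), $\gamma:=\min\{m_*,H_*/(AB)\}>1$. Define positive constants $\varepsilon_1,w_0,k$ by
$$
1+2\varepsilon_1=\frac{\Lambda(1,\gamma AB)}{\Lambda(1,AB)},\qquad
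w_0=W\Big(A_*-A,\,B_*-B,\,\frac{\varepsilon_1AB}2\Big),\qquad
k=\min\Big\{\frac{\varepsilon_1}{2+4\varepsilon_1},\,\frac{w_0}{20A_*^2}\Big\}.
\tag{5.9}
$$
Note that $k<\frac14$.

**Lemma 4.** *Let $\Lambda(L,R)=1$, $b\in[1-k,1]$ and $\tilde b\in[1-2k/h,1]$. Put $\hat e=\mathsf e(bLR,\tilde bH_*,\tilde bm_*)$. Then*
$$\hat\Psi:=W(bL+\tilde bA_*,\ bR+\tilde bB_*,\ \hat e)>\Psi(L,R).$$

*Proof.* The inner integral in (5.7) equals $1/\Lambda(H_1+rm,H_2+rm)$. The function $\Lambda(1,e^v)=\int_0^1e^{uv}du$ is log-convex in $v$, so $\Lambda(1,\gamma x)/\Lambda(1,x)$ increases with $x$. Since $(AB+r)/(J+r)\ge AB$,
$$\Lambda(J+rm_*,H_*+rm_*)\ge\Lambda(J+r,\gamma(AB+r))\ge(1+2\varepsilon_1)\Lambda(J+r,AB+r).$$
Also $m_*\ge\gamma\ge1+2\varepsilon_1$. With $e_0=\mathsf e(J,AB,1)$, it follows that
$$\hat e\ge(1-2k)(1+2\varepsilon_1)e_0\ge(1+\varepsilon_1)e_0 .$$
Lazarević's inequality $\cosh x\le(\sinh x/x)^3$ says that $hJ\le1$. Therefore
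$$e_0\ge AB\,\mathsf e(J,1,1)=\frac{AB(1-J)}{2(h-1)}\ge\frac{AB}{2h}.$$
In the other direction, $H_*\le m_*$ and $\mathsf e(1,1,1)=\frac12$, so $2\hat e\le m_*\le A_*$.

Let $\theta$ attain the minimum (5.5) for $\hat\Psi$. If $L\ge R$, then $R\le1/L\le1/h$ and $\theta\le3A_*/(bL)\le4A_*/L$. Thus
$$\theta^2L+(1-\theta)^2R\le17A_*^2/h .$$
If $R\ge L$, the same bound follows by estimating $1-\theta$ instead. Evaluate (5.5) at this $\theta$, and use (5.8) and $h\ge1$:
$$
\begin{aligned}
\hat\Psi-\Psi&\ge\theta^2(A_*-A)+(1-\theta)^2(B_*-B)+(1-2\theta)^2\varepsilon_1e_0-\frac{17A_*^2k}h-\frac{2kA_*}h\\
&\ge\frac{w_0-19A_*^2k}h>0 .\qquad∎
\end{aligned}
$$

**Proposition 2.** *Inequality (3.6) holds with $\kappa_1=ck$, where $k$ is given by (5.9).*

*Proof.* The constants and $S(\Phi\rho)$ are continuous in $y$, so we may assume $y>|\tau-1|$. Suppose the claim fails. Then, for small $\varepsilon>0$,
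$$
\mathcal E(\rho)=\delta_\Phi(\rho)-ck\,\delta_{\mathcal M}(\rho)+\varepsilon D(\rho\|\omega)
=cb\,D(\rho\|\omega)-D(\Phi\rho\|\omega')+ck\,D(\mathcal M\rho\|\omega'')
$$
takes a negative value, and $b=1-kc_{\mathcal M}+\varepsilon/c$ lies in $[1-k,1]$. As in Proposition 1, $\mathcal E$ attains a negative minimum at a centered state $\rho$.

The last term does not increase along $\rho_t$. Lemma 1 and (4.5) therefore give
$$
b\sum_j\|\Gamma_j\|_\Psi^2\le\sum_j\|\Phi\Gamma_j\|_{\Psi'}^2<\infty .
\tag{5.10}
$$

Call a pair of weights $(F,F')$ *admissible* if $\|\Phi X\|_{F'}^2\le b\|X\|_F^2$ for all $X\in\mathcal X(\rho)$. Only nonzero eigenvalues occur on either side. By (4.3), the pairs $(bL,L)$ and $(bR,R)$ are admissible. The second variation of $\mathcal E$, together with (4.3), gives
$$\|\Phi X\|_\Lambda^2\le cb\|X\|_\Lambda^2+ck\|X\|_{1/2}^2 .$$
Thus $(\tilde b\Lambda/c,\Lambda)$ is admissible, where
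$$\frac1{\tilde b}=1+\frac{2k\Lambda}{b(L+R)}.$$
On the curve $\Lambda=1$ we have $\tilde b\in[1-2k/h,1]$.

Admissibility is preserved by each of the following operations, applied to both members of the pairs.

- Multiplying by a positive constant, or forming $(\int F_r^{-1}d\mu(r))^{-1}$ for a positive measure $\mu$. This follows from Tonelli's theorem.
- Adding two weights. Split $X=X_1+X_2$ entrywise, with $X_i=F_iX/(F_1+F_2)$. At the output, use $|z_1+z_2|^2/(F_1'+F_2')\le|z_1|^2/F_1'+|z_2|^2/F_2'$.
- Applying $W$ to three weights. Choose $X'$ entrywise to attain (5.6) at the input, and use $\Phi X'$ as a trial value in (5.6) at the output.

The entrywise multipliers used here depend only on $L/R$. They are constant on the diagonal, so they preserve $\mathcal X(\rho)$.

We have
$$\frac{\Lambda}{LR}=\int_0^1L^{-u}R^{u-1}du=\int_0^1du\,\frac{\sin\pi u}\pi\int_0^\infty\frac{r^{-u}\,dr}{L+rR},$$
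so $(bLR/\Lambda,LR/\Lambda)$ is admissible. Now build (5.7) and (5.8), with $N'$ in place of $N$, from these pairs. The output weight is $\Psi'$, and the input weight is the homogeneous extension of $\hat\Psi$. So $(\hat\Psi,\Psi')$ is admissible.

By truncation and Lemma 4,
$$\|\Phi\Gamma_j\|_{\Psi'}^2\le b\|\Gamma_j\|_{\hat\Psi}^2\le b\|\Gamma_j\|_\Psi^2,$$
and the last inequality is strict unless $\Gamma_j=0$. Comparing with (5.10) gives $I(\rho)=0$. Hence $\rho=\omega$ and $\mathcal E(\rho)=0$, a contradiction. ∎

## VI. Proof of the upper bound

Let $q=e^{\beta/p}$, and let $M=1/(q-1)$ be the mean photon number per mode of $\sigma$. As $p\to\infty$, $\zeta M^2\sim p/\beta$. So there is $p_1>1$, depending only on $N$, such that
$$
2(N+1)\,p\,\big(2p^{-1/2}+\beta/p\big)^2<\zeta M^2\qquad(p\ge p_1).
\tag{6.1}
$$

**Proposition 3.** *For $p\ge p_1$, every finite-energy state satisfies $\delta_{\mathcal M}(\rho)\le2\mathcal R_p(\rho)$.*

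*Proof.* Suppose not. By Lemma 2(b), there are an integer $m$ and $\varepsilon\in(0,\frac12)$ such that
$$
\begin{aligned}
\mathcal E(\rho,\nu)&=\mathcal R_p(\rho,\nu)-\tfrac12\delta_{\mathcal M}(\rho)+\varepsilon D(\rho\|\omega)\\
&=\big(1-\tfrac12c_{\mathcal M}+\varepsilon\big)D(\rho\|\omega)+\tfrac12D(\mathcal M\rho\|\omega'')-p\,U(\rho,\nu)
\end{aligned}
$$
is negative for some $\rho$ and some $\nu$ with at most $m$ atoms. Minimize over all such pairs. Since $\mathcal R_p\ge0$, minimizing sequences have bounded energy, and Lemma 2(a) provides a minimizer $(\rho,\nu)$. Displacing $\rho$ and $\nu$ together shows that $\rho$ is centered.

For a function $f$ on the atoms of $\nu$, put
$$\sigma[f]=\int f(\alpha)\sigma_\alpha\,d\nu,\qquad G_s=(\sigma_\nu+s)^{-1},\qquad T[f]=\int_0^\infty G_s\,\sigma[f]\,G_s\,ds .$$
The map $T$ is positive, and $T[1]=1$ because $\sigma_\nu$ is faithful. Operator integrals are understood weakly.

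*Step 1: varying $\rho$ and $\nu$ together.* Let $\varphi>0$ and $Y=\sigma[\varphi-1]$. The resolvent identity gives
$$G_s-(\sigma[\varphi]+s)^{-1}=G_sYG_s-G_sY(\sigma[\varphi]+s)^{-1}YG_s .$$
The operator Cauchy–Schwarz inequality gives $Y(\sigma[\varphi]+s)^{-1}Y\le\sigma[(\varphi-1)^2/\varphi]$. Integrating over $s$,
$$
\ln\sigma[\varphi]-\ln\sigma_\nu\ge T[1-1/\varphi].
\tag{6.2}
$$
Take $\varphi=1+rf$, with $f$ real and $\int f\,d\nu=0$. The right side of (6.2) is then $rT[f]-r^2T[f^2]+O(r^3)$. Optimality of $\nu$ forces $\operatorname{Tr}\rho T[f]=0$. Hence, for every $f$,
$$
\operatorname{Tr}\rho\,T[f]=\int f\,d\nu .
\tag{6.3}
$$
Next, take Hermitian $X\in\mathcal X(\rho)$ and real $f$ of mean zero. Add the two inequalities $\mathcal E(\rho\pm rX,(1\pm rf)\nu)\ge\mathcal E(\rho,\nu)$. By (4.3), (4.4), (6.2) and (6.3), the terms of order $r^2$ give
$$p\operatorname{Tr}XT[f]\le\|X\|_\Lambda^2+p\int f^2d\nu .$$
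Optimizing over the scale of $X$ gives
$$
|\operatorname{Tr}XT[f]|\le2p^{-1/2}\,\|X\|_\Lambda\,\|f\|_{L^2(\nu)} .
\tag{6.4}
$$
Since $X$ is traceless, the mean-zero condition on $f$ can be dropped. Complexifying a bilinear form on real Hilbert spaces preserves its norm. So (6.4) holds for all $X\in\mathcal X(\rho)$ and all complex $f$.

*Step 2: the gradient of $U$.* Define
$$\Theta_j=\frac1M\int_0^\infty G_{qs}\,\sigma[\alpha_j]\,G_s\,ds,\qquad\Delta_j=M\Theta_j-T[\alpha_j].$$
Let $C_s$ be functions of $\sigma_\nu$ of norm at most one. Cauchy–Schwarz with respect to $ds\,d\nu$ gives, for vectors $\phi,\psi$,
$$
\int_0^\infty|\langle\phi,C_sG_s\sigma[f]G_s\psi\rangle|\,ds\le\|\phi\|\,\langle\psi,T[|f|^2]\psi\rangle^{1/2}.
\tag{6.5}
$$
In particular, $\Theta_j$ is bounded. We also have, substituting $s\to s/q$ for the second formula,
$$
\Delta_j=-\int_0^\infty\frac{(q-1)s}{\sigma_\nu+qs}\,G_s\sigma[\alpha_j]G_s\,ds,\qquad
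\Delta_j^\dagger=-\int_0^\infty\frac{(q-1)\sigma_\nu}{q\sigma_\nu+s}\,G_s\sigma[\bar\alpha_j]G_s\,ds .
$$
Both prefactors have norm at most $1-1/q\le\beta/p$. So (6.5) yields
$$
\Delta_j^\dagger\Delta_j\le(\beta/p)^2\,T[|\alpha_j|^2],\qquad \Delta_j\Delta_j^\dagger\le(\beta/p)^2\,T[|\alpha_j|^2].
\tag{6.6}
$$

We claim that, for every finite-energy state $\varrho$,
$$
U(\varrho,\nu)-U(\varrho_t,\nu)=\int_0^t\operatorname{Re}\sum_j\operatorname{Tr}\Theta_j^\dagger\,\Gamma_j(\varrho_r)\,dr .
\tag{6.7}
$$
The identity $(M+1)a_j\sigma_\alpha-M\sigma_\alpha a_j=\alpha_j\sigma_\alpha$ gives
$$M^{-1}G_{qs}\sigma[\alpha_j]G_s=qG_{qs}a_j-a_jG_s.$$
Let $K_\eta=\ln(1+\sigma_\nu/\eta)=\int_\eta^\infty(s^{-1}-G_s)\,ds$. Integrating over $s>\eta$ gives
$$[a_j,K_\eta]=\frac1M\int_\eta^\infty G_{qs}\sigma[\alpha_j]G_s\,ds-(K_\eta-K_{q\eta})a_j .$$
As $\eta\downarrow0$, the first term tends to $\Theta_j$ weakly and boundedly, by (6.5). Also $K_\eta-K_{q\eta}$ tends to $\beta/p$ strongly and boundedly.

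Suppose first that $\varrho$ is a finite matrix in the Fock basis. Then $\Gamma_j(\varrho_r)a_j^\dagger$ is bounded in trace norm for $r\le t$, and
$$\sum_j\operatorname{Tr}\Gamma_j(\varrho_r)a_j^\dagger=E(\varrho_r)-nN=-\frac d{dr}E(\varrho_r).$$
Insert $K_\eta$ in (4.6) and let $\eta\downarrow0$. The left side tends to $\operatorname{Tr}(\varrho_t-\varrho)\ln\sigma_\nu$. The second term of the commutator contributes $\operatorname{Tr}(\varrho_t-\varrho)\ln\sigma$. This gives (6.7). Since $\nu$ has an atom, $-\ln\sigma_\nu$ is bounded as a form by a multiple of $\hat n+1$. So (6.7) extends to all $\varrho$ by convergence in energy.

*Step 3: three estimates.* Return to the minimizer, and put
$$v=\operatorname{Re}\sum_j\operatorname{Tr}\Theta_j^\dagger\Gamma_j(\rho),\qquad V=\int|\alpha|^2d\nu,\qquad Q=\sum_j\|\Gamma_j(\rho)\|_\Lambda^2 .$$
First, $\mathcal E(\rho_t,\nu)\ge\mathcal E(\rho,\nu)$. Lemma 1 and (6.7) give $I(\rho)\le2pv<\infty$. By (4.1),
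$$Q\le(N+1)I(\rho)\le2(N+1)pv .$$
Second, the measure $\nu_t$ of Lemma 2(d) has at most $m$ atoms, so $U(\rho,\nu_t)\le U(\rho,\nu)$. Inserting this in Lemma 2(d) and differentiating at $t=0$ gives
$$\zeta V\le v .$$
Third, write $M\Theta_j^\dagger=T[\bar\alpha_j]+\Delta_j^\dagger$. By truncation, (6.4) applies to $X=\Gamma_j(\rho)$ and controls the first part. For the second part, use (4.2) at $u=\frac12$, the bound $\|X\|_{1/2}\le\|X\|_\Lambda$, and (6.6) with (6.3). Summing over $j$ gives
$$Mv\le\big(2p^{-1/2}+\beta/p\big)\sqrt{VQ}.$$
Together, the three estimates imply
$$\zeta M^2v^2\le2(N+1)\,p\,\big(2p^{-1/2}+\beta/p\big)^2v^2 .$$
By (6.1), $v=0$. Hence $I(\rho)=0$ and $\rho=\omega$. Then $\mathcal E(\rho,\nu)=\mathcal R_p(\omega,\nu)\ge0$, a contradiction. ∎

This completes the proof of Theorem 2 for finite-energy states.

## VII. Extending the proof to infinite energy and to gauge-contravariant BGCs

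For $0<x<1$, let $F_x=x^{\hat n/2}$. For any state $\varrho$, let $\varrho^{(x)}$ be $F_x\varrho F_x$ normalized to unit trace. This state has finite energy and tends to $\varrho$ as $x\uparrow1$. The ordered eigenvalues of $F_x\varrho F_x$ are bounded by those of $\varrho$. So $S(\varrho^{(x)})\to S(\varrho)$, by dominated convergence if $S(\varrho)<\infty$ and by lower semicontinuity otherwise.

Write $\omega_{N_0,\alpha}$ for the displaced thermal state with $N_0$ thermal photons per mode. Its coherent-state representation gives
$$
F_x\,\omega_{N_0,\alpha}F_x=d^{-n}e^{-(1-x)|\alpha|^2/d}\;\omega_{xN_0/d,\ \sqrt x\alpha/d},\qquad d=1+(1-x)N_0 .
\tag{7.1}
$$
Take $N_0=(y+\tau-1)/2$, so that $\Phi(|\alpha\rangle\langle\alpha|)=\omega_{N_0,\sqrt\tau\alpha}$. For $x$ near $1$, put $\tilde x=1-\tau(1-x)/d$. Let $\Phi_x$ be the channel (3.1) with gain $\tau_x=\tau x/(d^2\tilde x)$ whose vacuum output has $xN_0/d$ photons per mode. It is a valid channel, because the condition $\tau_x\le1+xN_0/d$ is equivalent to $\tau\le1+N_0$.

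By (7.1), the identity
$$F_x\Phi(\rho)F_x=d^{-n}\,\Phi_x(F_{\tilde x}\rho F_{\tilde x})$$
holds for coherent states. Their span is dense in the trace class, so it holds for all $\rho$. Thus $\Phi_x(\rho^{(\tilde x)})=(\Phi\rho)^{(x)}$. The parameters of $\Phi_x$ tend to those of $\Phi$, so every $\rho$ of finite entropy satisfies
$$\delta_{\Phi_x}(\rho^{(\tilde x)})\longrightarrow\delta_\Phi(\rho).$$
The lower bound in Theorem 2 now follows from the finite-energy case. We use the continuity of $\kappa$ in $(\tau,y)$, and apply Lemma 2(a) along a vaguely convergent sequence of nearly optimal measures.

For the upper bound, let $p\ge p_0:=p_1+1$, and take any $\nu$ with $D(\rho\|\sigma_\nu)<\infty$. By (7.1), $(\sigma_\nu)^{(\tilde x)}$ is a mixture of displaced thermal states of inverse temperature $\beta/p_x:=\beta/p-\ln\tilde x$, and $p_x\to p$. Data processing for the instrument $\{F_{\tilde x},(1-F_{\tilde x}^2)^{1/2}\}$ gives
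$$\operatorname{Tr}(\rho F_{\tilde x}^2)\;D\big(\rho^{(\tilde x)}\big\|(\sigma_\nu)^{(\tilde x)}\big)\le D(\rho\|\sigma_\nu).$$
By the first formula in (5.1), $\limsup_{x\uparrow1}\mathcal R_{p_x}(\rho^{(\tilde x)})\le\mathcal R_p(\rho,\nu)$. Since $p_x\ge p_1$ for $x$ near $1$, the finite-energy case gives $\delta_\Phi(\rho)\le C\mathcal R_p(\rho,\nu)$. Minimizing over $\nu$ completes the proof of Theorem 2.

For gauge-contravariant channels we use transposition, as in [1], [4]. Such a channel acts by
$$\chi_{\tilde\Phi\rho}(\xi)=\chi_\rho(-\sqrt\tau\,\bar\xi)\,e^{-y|\xi|^2/2},\qquad\tau>0,\quad y\ge\tau+1 .$$
Transposition in the Fock basis replaces $\chi(\xi)$ by $\chi(-\bar\xi)$. So $\tilde\Phi\rho=(\Phi\rho)^T$, where $\Phi$ is the gauge-covariant channel with the same $(\tau,y)$. The two outputs have the same entropy for every input. Theorem 1 follows in both cases. ∎

## VIII. Conclusion

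For a non-unitary phase-insensitive BGC of nonzero gain, and a fixed positive input entropy per mode, the excess output entropy of every input is comparable to $\mathcal R_{p_0}$. The constants do not depend on the number of modes. Since $\mathcal R_{p_0}$ does not involve the channel, attenuators, amplifiers, additive-noise channels and phase conjugators all have the same near-optimal inputs.

Several questions remain open. Our constants are explicit but not optimal, and they are not uniform as $N\to0$ or $N\to\infty$. We have proved the upper bound only for $p\ge p_0$, and we do not know whether it holds for every $p>1$. We also do not know whether phase-sensitive channels admit a similar two-sided estimate.
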